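\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\mpos}{\bm{\mu}_+}
\newcommand{\mneg}{\bm{\mu}_-}
\newcommand{\mb}{\bar{\bm{\mu}}}
\newcommand{\mD}{\bm{\mu}_\Delta}
\newcommand{\Sg}{\bar{\Sigma}}
\newcommand{\Sh}{\hat{\Sigma}}

\begin{document}
\title{Minimally Informed Linear Discriminant Analysis:\\ a short proof by centring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Discriminant Analysis (LDA) is normally trained on labelled data. Heintz, Francart and Bertrand showed that its projection vector can be recovered exactly without labels from any one of three statistics: (1) one class average, (2) the direction from one class average to the other, or (3) the pooled class covariance up to a scaling. In this paper, we give a short proof of their theorem under the same assumptions. The labels enter the pooled covariance by deciding which average is subtracted from each sample, and we show that this choice has no effect on the condition that characterises the LDA direction. The proof needs no matrix inversion identity and no transformation of the data. It also avoids the decomposition into within-class and between-class scatter on which the shorter textbook arguments rely.
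\end{abstract}

\section{Introduction}
\label{sec:intro}
Linear Discriminant Analysis (LDA) separates two classes by projecting the data onto a single vector \cite{Fisher1936,Hastie2009}. This vector has a closed form, but its ingredients are class averages and class covariances, and computing those ordinarily requires a label for every sample.

Several methods reduce the need for labels. For Gaussian mixtures, the LDA direction can be estimated from the kurtosis or the skewness of the unlabelled data \cite{Pena2001,Radojicic2025}. In brain-computer interfaces, the global covariance is used as a label-free substitute for the pooled class covariance \cite{Vidaurre2011,Sosulski2023}. That this substitution preserves the direction is classical \cite{Duda1973,Fukunaga1990}.

Heintz, Francart and Bertrand \cite{Heintz2023} proved that no labels and no distributional model are needed in each of the following situations:
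\begin{itemize}
\item \textbf{One class average} is known.
\item The \textbf{direction} from one class average to the other is known.
\item The \textbf{class covariances} are known up to a common scaling, and either the class proportions are known or the two covariances are proportional.
\end{itemize}
They call the resulting method minimally informed LDA (MILDA). Their proof first treats proportional class averages with the Sherman--Morrison identity. It then reduces each situation to that case by transforming the data, which in the third situation involves whitening and a second lemma.

In this paper, we derive all three cases from one observation. A non-zero vector is an LDA vector exactly when the pooled covariance maps it to a multiple of the difference between the class averages. Centring the samples at the global average, instead of at their class averages, only adds another such multiple. The size of that multiple is irrelevant, so we never compute it.

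Section~\ref{sec:MILDA} states and proves the theorem, and checks that it covers the original algorithm. Section~\ref{sec:comparison} compares the argument with the shortest alternatives known to us, and Section~\ref{sec:conclusion} concludes.

Vectors are written in bold. We write $\mathbf{a}\propto\mathbf{b}$ when $\mathbf{a}=\alpha\mathbf{b}$ for a real $\alpha\neq0$, and likewise for matrices. A \emph{leading eigenvector} is any eigenvector for the largest eigenvalue.

\section{A short proof of MILDA}
\label{sec:MILDA}
After fixing the setting in Section~\ref{subsec:LDA}, we give the whole proof in Sections~\ref{subsec:prelim} and~\ref{subsec:theorem}. Section~\ref{subsec:original} translates the result into the formulation of \cite{Heintz2023}.

\subsection{Linear Discriminant Analysis}
\label{subsec:LDA}
Consider samples $\x_1,\dots,\x_N\in\R^D$, of which a fraction $q\in(0,1)$ lies in the positive class and the rest in the negative class. The classes have averages $\bm{\mu}_\pm$ and covariances $\Sigma_\pm$, normalised by the class sizes.\footnote{As in \cite{Heintz2023}, all statistics refer to the given samples. For distributions with finite second moments, the proof holds with expectations in place of averages.} Let $\m_i\in\{\mpos,\mneg\}$ be the average of the class containing $\x_i$, and let $\mb=q\mpos+(1-q)\mneg$ be the average of all samples. The pooled covariance $\Sh=q\Sigma_++(1-q)\Sigma_-$ and the global covariance $\Sg$ are
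\begin{align}
\Sh&=\frac1N\sum_{i=1}^N(\x_i-\m_i)(\x_i-\m_i)^\top,\label{eq:pooled}\\
\Sg&=\frac1N\sum_{i=1}^N(\x_i-\mb)(\x_i-\mb)^\top.\label{eq:global}
\end{align}
Both $\mb$ and $\Sg$ are available without labels.

As in \cite{Heintz2023}, we assume that $\mD\triangleq\mpos-\mneg$ is non-zero and that $\Sigma_++\Sigma_-$ has full rank, so that $\Sh$ is positive definite. The vector to be recovered, up to a scaling, is
\begin{equation}
\label{eq:target}
\w^*\triangleq\Sh^{-1}\mD .
\end{equation}
It maximises the ratio $(\w^\top\mD)^2/(\w^\top\Sh\w)$.\footnote{By Cauchy--Schwarz, $(\w^\top\Sh\w^*)^2\le(\w^\top\Sh\w)(\w^{*\top}\Sh\w^*)$, with equality for $\w\neq\mathbf{0}$ exactly when $\w\propto\w^*$. The objective in \cite{Heintz2023} is printed without the square, which is needed for scale invariance; the target vector there is \eqref{eq:target}.} If $q=1/2$ or $\Sigma_+\propto\Sigma_-$, then $\Sh\propto\Sigma_++\Sigma_-$, and $\w^*$ is proportional to the unweighted Fisher vector $(\Sigma_++\Sigma_-)^{-1}\mD$.

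Let $\Lin$ be the line spanned by $\mD$. For $\w\neq\mathbf{0}$, definition \eqref{eq:target} says that
\begin{equation}
\label{eq:test}
\w\propto\w^*\quad\Longleftrightarrow\quad\Sh\w\in\Lin .
\end{equation}

\subsection{Preliminaries on centring}
\label{subsec:prelim}
The matrices \eqref{eq:pooled} and \eqref{eq:global} differ only in where the samples are centred. We compare them using two properties of an average: the deviations from it sum to zero, and it minimises the sum of squared deviations.

\begin{lemma}
\label{lemma:centring}
For every $\w\in\R^D$:
\begin{enumerate}
\item[(a)] $\Sg\w-\Sh\w\in\Lin$.
\item[(b)] $\w^\top\Sg\w\ge\w^\top\Sh\w$, strictly if $\w^\top\mD\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_i=\x_i^\top\w$. The vectors $\x_i-\mb$ sum to zero, and the vectors $\x_i-\m_i$ sum to zero within each class. The second factors in \eqref{eq:pooled} and \eqref{eq:global} therefore need no centring:
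\begin{equation}
\label{eq:onesided}
\begin{aligned}
\Sg\w&=\frac1N\sum_i(\x_i-\mb)\,y_i,\\
\Sh\w&=\frac1N\sum_i(\x_i-\m_i)\,y_i.
\end{aligned}
\end{equation}
Both $\m_i$ and $\mb$ lie on the segment from $\mneg$ to $\mpos$, so $\m_i-\mb\in\Lin$. Subtracting gives (a).

The two sides of (b) are the mean squared deviations of the $y_i$ from $\mb^\top\w$ and from their own class averages. On each class, the parabola $t\mapsto\sum(y_i-t)^2$ has its unique minimum at the class average $\bm{\mu}_\pm^\top\w$, which gives the inequality. It is strict if these two averages differ, since $\mb^\top\w$ cannot equal both.
\end{proof}

\subsection{The MILDA theorem}
\label{subsec:theorem}

\begin{theorem}[Heintz, Francart and Bertrand \cite{Heintz2023}]
\label{thm:MILDA}
Each of the following label-free vectors $\w$ is well defined and satisfies $\w\propto\w^*$.
\begin{enumerate}
\item Given $\mpos$, take $\w=\Sg^{-1}(\mb-\mpos)$; likewise for $\mneg$.
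\item Given $\dv\propto\mD$, take $\w=\Sg^{-1}\dv$.
\item Given $\hat S=\beta\Sh$ with unknown $\beta>0$, take any leading eigenvector $\w$ of $\hat S^{-1}\Sg$.
\end{enumerate}
\end{theorem}

Case 3 includes both covariance settings of \cite{Heintz2023}.\footnote{A negative $\beta$ makes $\hat S$ negative definite, and one then uses $-\hat S$. The eigenvalues in case 3 are real, since each has the form $\w^H\Sg\w/\w^H\hat S\w$.} If $S_\pm=\beta\Sigma_\pm$ and $q$ are given, use $\hat S=qS_++(1-q)S_-$. If $S\propto\Sigma_+\propto\Sigma_-$ is given, use $\hat S=S$.

By Lemma~\ref{lemma:centring}(b), $\Sg$ is positive definite and hence invertible. To prove the theorem, it remains by \eqref{eq:test} to check in each case that $\Sh\w\in\Lin$.

\subsubsection{One class average is known}
The point $\mb$ lies strictly between $\mpos$ and $\mneg$, so $\mb-\bm{\mu}_\pm\propto\mD$. This is an instance of the next case.

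\subsubsection{The direction between the class averages is known}
Here $\w\neq\mathbf{0}$ and $\Sg\w=\dv\in\Lin$. Lemma~\ref{lemma:centring}(a) gives $\Sh\w\in\Lin$.

\subsubsection{The pooled covariance is known up to a scaling}
Since $\beta>0$, we have $\Sg\w=\lambda\Sh\w$, where $\lambda$ is the largest eigenvalue of $\Sh^{-1}\Sg$. Lemma~\ref{lemma:centring}(a) gives
\begin{equation*}
(\lambda-1)\,\Sh\w\in\Lin ,
\end{equation*}
so it suffices to find an eigenvalue above $1$. As $\Sh\w^*$ spans $\Lin$, part (a) gives $\Sg\w^*=\lambda^*\Sh\w^*$ for some $\lambda^*$. As $\w^{*\top}\mD=\w^{*\top}\Sh\w^*>0$, part (b) gives $\lambda^*>1$. This proves the theorem.\hfill$\square$

\subsection{The original MILDA transformations}
\label{subsec:original}
The algorithm in \cite{Heintz2023} transforms the samples and returns the vector $\Sg^{-1}\mb$ of the transformed data. Its correctness, and both lemmas of that paper, can be read off from Theorem~\ref{thm:MILDA}.

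\subsubsection{The class averages are proportional}
If $\mpos$ and $\mneg$ lie on a line through the origin, that line is $\Lin$ and it contains $\mb$. Case 2 gives $\Sg^{-1}\mb\propto\w^*$ whenever $\mb\neq\mathbf{0}$, which is \cite[Lemma~II.1]{Heintz2023}.\footnote{The condition $\mb\neq\mathbf{0}$ is necessary, as the formula otherwise returns zero. It is implicit in that lemma and explicit in \cite{Heintz2025}.}

\subsubsection{The data are translated}
The first two transformations are $\x_i\mapsto\x_i-\mpos$ and $\x_i\mapsto\x_i-\mb+\alpha\dv$, with $\alpha\neq0$. They preserve $\Sg$ and $\w^*$, and move the global average to $\mb-\mpos$ and $\alpha\dv$, respectively. The outputs are thus those of cases 1 and 2.

\subsubsection{The data are whitened}
The other two transformations start with $\x_i'=A\x_i$, where $A=\hat S^{-1/2}$. The new pooled covariance is $\beta^{-1}I$, so the new LDA vector is proportional to $A\mD$. Apply case 3 to the new data, with $I$ as the given matrix. It shows that a leading eigenvector $\dv$ of $A\Sg A$ satisfies $\dv\propto A\mD$, which is \cite[Lemma~II.2]{Heintz2023}. The algorithm next applies the second translation with this $\dv$, and so returns $\w'\propto A\mD$. In the original coordinates, this is the projection vector $A\w'\propto\hat S^{-1}\mD\propto\w^*$.

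\section{Comparison with earlier proofs}
\label{sec:comparison}
The proof in \cite{Heintz2023} can already be shortened by adapting either of two classical arguments, so these are the relevant benchmarks. Both begin by deriving the scatter decomposition
\begin{equation}
\label{eq:decomposition}
\Sg=\Sh+q(1-q)\,\mD\mD^\top .
\end{equation}
\begin{itemize}
\item The \textbf{algebraic argument} notes that the last term maps every vector into $\Lin$. This is the usual way to relate least squares to LDA; see \cite[Ch.~5]{Duda1973} and \cite[Exercise~4.2]{Hastie2009}. It is the shortest earlier route that we know and the closest to ours. The idea of testing membership of $\Lin$ comes from it.
\item The \textbf{variational argument} notes that variance ratios formed with $\Sg$ are monotone functions of Fisher's ratio, and then optimises those ratios \cite[Ch.~10]{Fukunaga1990}. The equivalence of minimum-variance and minimum-power distortionless beamformers rests on the same principle \cite{VanTrees2002}.
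\end{itemize}
In particular, case 2 predates MILDA. It is also stated in \cite[Sec.~2.2]{Sosulski2023}, where it is credited to H\"ubner.

Most of the calculation in these arguments goes into \eqref{eq:decomposition}. One expands the outer products, cancels the cross terms, expresses $\bm{\mu}_\pm-\mb$ through $q$ and $\mD$, and collects the between-class terms into one matrix. Our proof omits this calculation. Once only one factor is centred, which is a standard way of writing a covariance, the two sums in \eqref{eq:onesided} agree \emph{term by term} up to vectors in $\Lin$. No between-class matrix is formed, and the value of $q$ plays no role. Table~\ref{tab:comparison} lists what each route uses.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
\textbf{Ingredient} & \cite{Heintz2023} & Alg. & Var. & Here\\
\hline
Scatter decomposition \eqref{eq:decomposition} & yes & yes & yes & no\\
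Matrix inversion identity & yes & no & no & no\\
Translation and whitening & yes & no & no & no\\
Optimising further ratios & no & no & yes & no\\
Minimum of a scalar parabola & no & no & no & yes
\end{tabular}
\caption{Ingredients of the original, algebraic, variational and present proofs of Theorem~\ref{thm:MILDA}.}
\label{tab:comparison}
\end{table}

The scalar inequality in Lemma~\ref{lemma:centring}(b) is really needed only to order the eigenvalues in case 3. Cases 1 and 2 follow from \eqref{eq:onesided} alone, invertibility included: if $\Sg\w=\mathbf{0}$, the $y_i$ have zero variance and are all equal, so \eqref{eq:onesided} gives $\Sh\w=\mathbf{0}$ and $\w=\mathbf{0}$.

Lemma~\ref{lemma:centring} is not a new fact, since it also follows from \eqref{eq:decomposition}. The simplification is that it can be seen directly and suffices for the whole theorem. Compared with \cite{Heintz2023}, this removes most of the proof. Compared with the algebraic argument, the saving is smaller and consists of the derivation of \eqref{eq:decomposition}.

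\section{Conclusion \& Future Work}
\label{sec:conclusion}
We have proved the MILDA theorem, for all three kinds of prior information and under its original assumptions, by comparing two ways of centring the data. The labels can be dropped because the class averages and the global average lie on one line, and the condition that characterises LDA is unaffected by moving the centres along that line.

The proof of Lemma~\ref{lemma:centring}(a) carries over to any number of classes when $\Lin$ is the span of the differences between class averages. It may therefore be a convenient starting point for studying which combinations of partial knowledge determine the multi-class discriminant subspace.

\begin{thebibliography}{11}
\bibitem{Fisher1936}
R.~A. Fisher, ``The use of multiple measurements in taxonomic problems,'' \emph{Ann. Eugenics}, vol.~7, pp.~179--188, 1936.

\bibitem{Hastie2009}
T.~Hastie, R.~Tibshirani, and J.~Friedman, \emph{The Elements of Statistical Learning}, 2nd~ed. Springer, 2009.

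\bibitem{Pena2001}
D.~Pe\~na and F.~J. Prieto, ``Cluster identification using projections,'' \emph{J. Amer. Statist. Assoc.}, vol.~96, pp.~1433--1445, 2001.

\bibitem{Radojicic2025}
U.~Radoji\v{c}i\'c, K.~Nordhausen, and J.~Virta, ``Unsupervised linear discrimination using skewness,'' arXiv:2508.02412, 2025.

\bibitem{Vidaurre2011}
C.~Vidaurre, M.~Kawanabe, P.~von B\"unau, B.~Blankertz, and K.-R. M\"uller, ``Toward unsupervised adaptation of LDA for brain-computer interfaces,'' \emph{IEEE Trans. Biomed. Eng.}, vol.~58, no.~3, pp.~587--597, 2011.

\bibitem{Sosulski2023}
J.~Sosulski and M.~Tangermann, ``UMM: Unsupervised mean-difference maximization,'' arXiv:2306.11830, 2023.

\bibitem{Duda1973}
R.~O. Duda and P.~E. Hart, \emph{Pattern Classification and Scene Analysis}. Wiley, 1973.

\bibitem{Fukunaga1990}
K.~Fukunaga, \emph{Introduction to Statistical Pattern Recognition}, 2nd~ed. Academic Press, 1990.

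\bibitem{Heintz2023}
N.~Heintz, T.~Francart, and A.~Bertrand, ``Minimally informed linear discriminant analysis: training an LDA model with unlabelled data,'' arXiv:2310.11110, 2023.

\bibitem{Heintz2025}
N.~Heintz, T.~Francart, and A.~Bertrand, ``Unsupervised EEG-based decoding of absolute auditory attention with canonical correlation analysis,'' arXiv:2504.17724, 2025.

\bibitem{VanTrees2002}
H.~L. Van Trees, \emph{Optimum Array Processing}. Wiley, 2002.
\end{thebibliography}
\end{document}
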